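\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\dist}{dist}

\title{Accelerated stochastic methods in model generality:\\
pass complexity of risk-averse finite sums under oblivious sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketit\begin{abstract}
We study the minimization of $\max_{p\in P}\sum_{i=1}^m p_if_i(x)$ over a convex set of diameter $R$. The $f_i$ are convex and $L$-smooth, with no bound on their gradients, and $P$ is a convex set of probability vectors. We count oracle calls of methods that choose component indices independently of the oracle's answers, as in uniform, reshuffled or cyclic sampling. For every $P$ we give a method whose error after $\tilde O(T)$ passes is $LR^2(p_{\max}/T^2+W(T)/T^3)$. Here $p_{\max}$ is the largest weight, and $W(T)$ is the largest $\ell_1$-distance from a point of $P$ to the vectors whose entries differ by a factor of at most $T$. For every permutation-invariant $P$ with $p_{\max}\le1/K$, where $K=LR^2/\e$, we prove that the resulting number of passes for accuracy $\e$ is optimal in high dimension, up to logarithms. For example, when $m\ge K^{3/4}$, conditional value-at-risk at a fixed level needs $\tilde\Theta(K^{1/4})$ passes. So the variance-reduced rate for averages fails even if no weight exceeds $2/m$. For a $\chi^2$-ball of fixed radius the complexity is $\tilde\Theta(K^{2/7}+K^{1/2}m^{-1/4})$ for all $m$.

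Bibliography: 19 titles.
\end{abstract}

\section{Introduction}\label{s1}

This paper is about the problem
\begin{equation}\label{problem}
F(x)=\Phi(f(x))\to\min_{x\in Q},\qquad
\Phi(z)=\max_{p\in P}\la p,z\ra,\qquad f=(f_1,\dots,f_m),
\end{equation}
where $m\ge2$, the set $Q\subset\R^n$ is convex and compact with Euclidean diameter at most $R$, and $P$ is a known convex compact set of probability vectors. For all $x,y\in\R^n$,
\[
0\le f_i(y)-f_i(x)-\la\nabla f_i(x),y-x\ra\le\frac L2\|y-x\|^2 .
\]
No bound on $f_i$ or $\nabla f_i$ is assumed. We call $P$ \emph{symmetric} if it is invariant under permutations of the coordinates. Symmetric sets give the law-invariant coherent risk measures, among them the mean, the maximum, conditional value-at-risk (CVaR), spectral risks, and worst cases over divergence balls.

An oracle call at $(i,x)$, $x\in Q$, returns $f_i(x)$ and $\nabla f_i(x)$. A \emph{pass} is $m$ calls, and numbers of passes are rounded up. A randomized method is \emph{oblivious} if its sequence of indices depends only on its own random bits. The query points may depend arbitrarily on that sequence and on earlier answers. This covers the stochastic oracle that returns a random summand, as well as reshuffling, cyclic orders and periodic full gradients.

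Let $\e$ be the desired accuracy and $K=LR^2/\e\ge2$. Replacing every $f_i$ by its tangent gives a model of $F$, and the fast gradient method for this model \cite{nesterov,dtgo} needs
\begin{equation}\label{det}
O(\sqrt K)\ \text{passes}.
\end{equation}
Dvinskikh, Tyurin, Gasnikov and Omelchenko \cite{dtgo} carried stochastic convergence estimates over to such models and applied them to the maximum of smooth functions. They point out that their noise condition excludes, in general, the gradient of a randomly chosen summand.

For the mean, on the other hand, random summands improve \eqref{det} to
\begin{equation}\label{vr}
\tilde\Theta\big(1+\sqrt{K/m}\big)\ \text{passes}
\end{equation}
\cite{lanzhou,katyusha,ws}.\footnote{A tilde hides powers of $\ln(mK)$, or of $\ln(mT)$ when $T$ is the parameter. Complexity refers to success probability $2/3$ and to the worst case over $n$ and $Q$.} One would like to know how much of this gain survives in model generality. A natural guess is that \eqref{vr} persists whenever all weights are $O(1/m)$.

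We show that the guess is false for oblivious methods and find the missing term. It depends on the ratio between large and small weights. Theorem~\ref{upper} gives an upper bound for every $P$, Theorem~\ref{lower} gives a lower bound for every symmetric $P$, and Corollary~\ref{tight} says when they agree. Table~\ref{table} lists consequences.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Risk measure (parameters fixed)&Passes, up to logarithms&Proved optimal for\\
\hline
$\frac12$ mean $+\frac12$ CVaR&$1+\sqrt{K/m}$&all $m$\\
Gini risk&$K^{1/5}+\sqrt{K/m}$&$m\ge K^{4/5}$ or $m\le K^{3/5}$\\
CVaR&$K^{1/4}+\sqrt{K/m}$&$m\ge K^{3/4}$ or $m\le K^{1/2}$\\
$\chi^2$-ball&$K^{2/7}+K^{1/2}m^{-1/4}$&all $m$\\
maximum&$K^{1/2}$&all $m$\\
\hline
\end{tabular}
\caption{Complexity of \eqref{problem} for oblivious methods.}\label{table}
\end{table}

The closest earlier work uses a bound $G$ on the gradients. For the maximum, Carmon, Jambulapati, Jin and Sidford proved a lower bound of order $mK^{1/3}+\sqrt{mK}$ calls \cite{inside} and an upper bound $\tilde O(mK^{1/3}+G^2R^2/\e^2)$ with adaptive indices \cite{game}. For divergence balls, Carmon and Hausler \cite{ch} obtained $\tilde O(m(GR/\e)^{2/3}+G^2R^2/\e^2)$ calls. For bounded Lipschitz losses there are bounds independent of $m$ \cite{levy}. The oblivious methods of \cite{prospect,drago} converge linearly on regularized problems, at rates that involve $G$. We know of no earlier lower bound that separates CVaR at a fixed level from the mean in the present class.

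The results have three limitations. We count only oracle calls; between calls our method solves explicit convex programs. The lower bound does not cover adaptive choice of indices, which does help for the maximum when $G$ is bounded and $m$ is large \cite{game}. Finally, for some $P$ an intermediate range of $m$ remains open, as the table shows.

Section~\ref{s2} states the results. Section~\ref{s3} constructs the method, Section~\ref{s4} proves the lower bounds, and Section~\ref{s5} treats the examples.

\section{Main results}\label{s2}

Let $\varphi(k)$ be the largest total weight that a vector of $P$ puts on at most $k$ coordinates. Thus $\varphi(1)=p_{\max}\ge1/m$ and $\varphi(k)\le k\varphi(1)$. For $T\ge1$ define
\begin{equation}\label{W}
W(T)=\max_{p\in P}\ \min_{\vartheta\ge0}\ \sum_{i=1}^m
\Big[(p_i-\vartheta)_++\Big(\frac\vartheta T-p_i\Big)_+\Big].
\end{equation}
The inner minimum is the $\ell_1$-distance from $p$ to the cone $\{q\ge0:\max_iq_i\le T\min_iq_i\}$. The function $W$ is nonincreasing and $W\le1$. Write $F_*=\min_QF$.

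\begin{theorem}\label{upper}
For every $P$, every integer $T\ge1$ and every $\gamma\in(0,1/2)$, there is an oblivious method that makes $O(T\ln^3(mT/\gamma))$ passes and returns $\hat x\in Q$ such that, with probability at least $1-\gamma$,
\begin{equation}\label{rate}
F(\hat x)-F_*\le LR^2\Big(\frac{\varphi(1)}{T^2}+\frac{W(T)}{T^3}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $C\ge1$ such that the following holds for every symmetric $P$, all $L,R>0$ and every integer $T\ge1$. In each part, $Q$ is a Euclidean ball of diameter $R$ in a suitable dimension, polynomial in $m$ and $T$.
\begin{enumerate}
\item Every oblivious method making at most $T$ passes has, on some instance, error at least $cLR^2\varphi(1)/T^2$ with probability at least $1/2$.
\item If $W(CT)\ge2\varphi(\lceil CT^2\ln m\rceil)$, the same holds with error $cLR^2\,W(CT)/T^3$.
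\end{enumerate}
\end{theorem}

Let $T_*$ be the least integer $T\ge1$ with $\varphi(1)/T^2+W(T)/T^3\le1/K$. Note that $K\varphi(1)\le T_*^2$.

\begin{corollary}\label{tight}
Let $P$ be symmetric and let $C_0$ be a constant. The optimal number of passes of an oblivious method is $\tilde\Theta(T_*)$ in each of the following cases:
\[
\text{(i) } K\varphi(1)\le C_0T_*;\qquad
\text{(ii) } \varphi(k)\le C_0\sqrt k\,\varphi(1)\text{ for all }k;\qquad
\text{(iii) } K\varphi(1)\ge T_*^2/C_0 .
\]
In particular, this holds whenever $p_{\max}\le1/K$.
\end{corollary}

\begin{proof}
Theorem~\ref{upper} gives the upper bound, since $T_*\le\lceil\sqrt{2K}\rceil$. Put $T=\lfloor c_1T_*/\sqrt{\ln m}\rfloor$, with $c_1$ small in terms of $c,C,C_0$. We show that $T$ passes do not suffice. We may assume $T\ge1$, so that $T_*\ge2$ and $CT\le T_*-1$.

In case (iii), or if $K\varphi(1)\ge T_*^2/8$, the first bound of Theorem~\ref{lower} exceeds $\e$. Otherwise the minimality of $T_*$ gives $W(CT)\ge W(T_*-1)\ge T_*^3/(16K)$. The number $k=\lceil CT^2\ln m\rceil$ is at most $2Cc_1^2T_*^2$, so both (i) and (ii) give $\varphi(k)=O(c_1T_*^3/K)$. For small $c_1$ the second bound of Theorem~\ref{lower} applies and exceeds $\e$.
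\end{proof}

\section{Model generality}\label{s3}

We use models $\Phi(\ell(x))$ in which each $\ell_i$ is a minorant of $f_i$, and we refresh one random component at a time. A refresh improves the model in proportion to the \emph{current} weight of the component. Its error, however, may enter with a much larger weight. Two devices deal with this.
\begin{itemize}
\item A component that has carried weight in recent iterations receives a damping term, which keeps its effective weight from dropping.
\item Any other component receives a safety margin, which it gives up gradually as its weight grows.
\end{itemize}
The damping terms telescope, and the margins cost the second term of \eqref{rate}.

Let $W=W(T)$ and let $\e$ denote the right side of \eqref{rate}. Set
\begin{gather*}
\alpha=\frac1{4T},\qquad \tau=\frac{LR^2}{4T^3\ln 3m},\qquad r=\sqrt{\frac{2\tau}L},\qquad
\eta=\frac R{16m^2T^3},\qquad \delta=\frac L2(3m\eta)^2,\\
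N=\lceil4T\ln(8m^2T^2)\rceil,\qquad A_k=(1-\alpha)^{N-k}\frac{4R^2}\e,\qquad
\lambda_k=\frac1{\alpha^2A_k}\qquad(0\le k\le N).
\end{gather*}
Substitution, together with $\varphi(1)\ge1/m$, gives
\begin{equation}\label{par}
\begin{gathered}
\lambda_k\ge4L\varphi(1),\qquad A_0\le\frac1{2mL},\qquad
\tau W(1+\ln m)+13mT\delta\le\frac\e2,\\
4R\eta\le r^2,\qquad 3m^{3/2}\eta\le r .
\end{gathered}
\end{equation}
Let $\Theta$ consist of the numbers $2^{-j}\varphi(1)$, $j=0,1,\dots$, that are at least $1/m$. For $\theta\in\Theta$ put
\[
P_\theta=\Big\{p\in P:\ \sum_i(p_i-\theta)_+\le W,\ \ \sum_i(2\alpha\theta-p_i)_+\le W\Big\},
\qquad F_\theta(x)=\max_{p\in P_\theta}\la p,f(x)\ra .
\]
These sets are convex and compact. Empty ones are ignored.

\begin{lemma}\label{cover}
Suppose that for each $\theta$ we have $x_\theta\in Q$ with $F_\theta(x_\theta)\le\min_QF_\theta+\e$. Then $|\Theta|$ further passes yield $\hat x\in Q$ with $F(\hat x)\le F_*+\e$.
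\end{lemma}

\begin{proof}
We first show that the sets $P_\theta$ cover $P$. Given $p$, choose a minimizer $\vartheta\le\max_ip_i$ in \eqref{W}, and let $\theta$ be the least element of $\Theta$ with $\theta\ge\vartheta$. The first constraint holds. If $\theta\le2\vartheta$, so does the second. Otherwise $\theta=\min\Theta<2/m$ and $\vartheta<1/m$. Then raising $\vartheta/T$ to $2\alpha\theta=\theta/(2T)$ adds at most $1-m\vartheta\le\sum_i(p_i-\vartheta)_+$ to $\sum_i(\vartheta/T-p_i)_+$, and the second constraint holds again.

Evaluate all $f(x_\theta)$ and choose a probability vector $\mu$ minimizing $\Phi(\sum_\theta\mu_\theta f(x_\theta))$. By the minimax theorem and the covering, the minimum equals
\[
\max_{p\in P}\min_\theta\la p,f(x_\theta)\ra\le F_*+\e .
\]
Take $\hat x=\sum_\theta\mu_\theta x_\theta$ and use the convexity of the $f_i$.
\end{proof}

From now on $\theta$ is fixed. Inequalities, minima and logarithms of vectors are taken coordinatewise, and $\ln_+t=\max\{\ln t,0\}$.

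\subsection{Incremental method for the auxiliary problem}

For $\omega\in(0,\theta]^m$ define
\begin{equation}\label{Psi}
\Psi_\omega(z)=\max_{p\in P_\theta}\Big\{\la\omega+p,z\ra-\tau\sum_i\psi_i(p_i)\Big\},\qquad
\psi_i(s)=\int_0^s\Big(\ln_+\frac t\theta-\ln_+\frac\theta{\omega_i+t}\Big)dt .
\end{equation}
Each $\psi_i$ is convex and continuously differentiable. This is a truncated form of entropy smoothing \cite{smooth}.

\begin{lemma}\label{stable}
If $p$ attains the maximum in $\Psi_\omega(z)$ and $0\le h\le\tau$, then
$\Psi_\omega(z+h)\le\Psi_\omega(z)+6\la\omega+p,h\ra$.
\end{lemma}

\begin{proof}
Considering the three ranges $t\le\theta-\omega_i$, $\theta-\omega_i\le t\le\theta$ and $t\ge\theta$, we find
\begin{equation}\label{loglike}
-\ln2\le\psi_i'(t)-\ln\frac{\omega_i+t}\theta\le0 .
\end{equation}
The first-order optimality condition for $p$ gives
\[
\Psi_\omega(z+h)-\Psi_\omega(z)\le\la\omega+p,h\ra+
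\sum_i\sup_{s\ge0}\int_{p_i}^{s}\big(h_i-\tau[\psi_i'(t)-\psi_i'(p_i)]\big)\,dt .
\]
For $s\le p_i$ the integral is nonpositive. For $t\ge p_i$ the integrand is at most $h_i$, and by \eqref{loglike} it is nonpositive once $\omega_i+t\ge6(\omega_i+p_i)$. So the $i$th supremum is at most $5(\omega_i+p_i)h_i$.
\end{proof}

Let $Z\subseteq Q$ be convex and compact, $y\in Z$ and $\lambda\ge4L\varphi(1)$. Let $\Pi(x)$ be $\frac\lambda2\|x-y\|^2$ plus an affine function. For a vector $M$ of convex functions on $\R^n$ put
\[
G_M(x)=\Psi_\omega(M(x))+\Pi(x).
\]
By \eqref{Psi}, minimizing $G_M$ over a convex compact set is a convex--concave problem in $(x,p)$. It has a saddle point, whose first component is the unique minimizer. All weight vectors $q=\omega+p$ satisfy
\begin{equation}\label{qsmall}
Lq_i\le2L\varphi(1)\le\lambda/2 .
\end{equation}
Algorithm~\ref{alg1} approximately minimizes $G_f$ on $Z$. It combines incremental lower models, as in \cite{sdca,miso}, with minimization in small balls, as in \cite{inside,game}. We write $B(v,r)$ for the closed ball with centre $v$ and radius $r$.

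\begin{algorithm}[h]
\caption{Incremental method}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\omega$, $Z$, $y$, $\Pi$ and an integer $n_0$. Set $v:=y$.
\FOR{round $=1,2,\dots$}
\STATE Query all components at $v$, and let $\ell$ be the vector of their tangents.
\STATE Find a saddle point $(x^+,p)$ for $\min_ZG_\ell$. If $\|x^+-v\|\le3m\eta$, \textbf{return} $(\ell,x^+,p)$.
\STATE $M:=\ell$.
\FOR{$j=1,\dots,n_0$}
\STATE $x:=\arg\min_{Z\cap B(v,r)}G_M$. Draw $i$ uniformly from $\{1,\dots,m\}$.
\STATE $M_i(\cdot):=\max\{M_i(\cdot),\ f_i(x)+\la\nabla f_i(x),\cdot-x\ra\}$.
\ENDFOR
\STATE $v:=\arg\min_{Z\cap B(v,r)}G_M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The output always satisfies $\ell\le f$ on $\R^n$ and $f(x^+)-\ell(x^+)\le\delta$. Call a round \emph{successful} if it returns, or if the new centre is within $\eta$ of $x^\circ=\arg\min_{Z\cap B(v,r)}G_f$.

\begin{lemma}\label{round}
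Given the past, a round is unsuccessful with probability at most $mr^2\eta^{-2}e^{-n_0/(12m)}$.
\end{lemma}

\begin{proof}
Let $V$ and $V^\circ$ be the minima of $G_M$ and $G_f$ on $Z\cap B(v,r)$. Let $(x,p)$ be a saddle point for $V$, and put $q=\omega+p$ and $h=f(x)-M(x)$. Since $\ell\le M\le f$, we have $0\le h\le Lr^2/2=\tau$. By Lemma~\ref{stable},
\begin{equation}\label{gap}
V^\circ-V\le G_f(x)-G_M(x)\le6\la q,h\ra .
\end{equation}
By the sum rule there are $g_i\in\partial M_i(x)$ such that $x$ also minimizes $\sum_iq_i\la g_i,\cdot\ra+\Pi$ on $Z\cap B(v,r)$. The function $f_i-M_i(x)-\la g_i,\cdot-x\ra$ is nonnegative and $L$-smooth on $\R^n$. Hence $\|\nabla f_i(x)-g_i\|^2\le2Lh_i$.

Let $V^+$ be the minimum after component $i$ is updated. To bound it below, keep $p$ fixed, use the new tangent for $i$, and use the slopes $g_{i'}$ for the other components. Strong convexity and \eqref{qsmall} give
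\[
V^+-V\ge\min_{s\in\R^n}\Big\{q_ih_i+q_i\la\nabla f_i(x)-g_i,s\ra+\frac\lambda2\|s\|^2\Big\}
\ge q_ih_i\Big(1-\frac{Lq_i}\lambda\Big)\ge\frac{q_ih_i}2 .
\]
Averaging over $i$ and using \eqref{gap}, we get $\E(V^\circ-V^+)\le(1-\frac1{12m})(V^\circ-V)$. Initially $V^\circ-V\le m\lambda r^2/4$ by \eqref{qsmall}. At all times $\frac\lambda2\|x-x^\circ\|^2\le G_M(x^\circ)-V\le V^\circ-V$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{rounds}
If all its rounds are successful, Algorithm~\ref{alg1} stops after at most $6+4\|x^+-y\|^2/r^2$ rounds, where $x^+$ is the returned point.
\end{lemma}

\begin{proof}
Let $\bar x=\arg\min_ZG_f$. By \eqref{qsmall}, in every round
\begin{equation}\label{sandwich}
G_\ell(x)\le G_f(x)\le G_\ell(x)+\frac{m\lambda}4\|x-v\|^2 .
\end{equation}

Suppose that $\|v-\bar x\|\le\eta$. Put $D=\|x^+-\bar x\|$ and $x_s=\bar x+s(x^+-\bar x)$, $s\in[0,1]$. Since $G_\ell(x^+)\le G_\ell(\bar x)-\lambda D^2/2$, convexity and \eqref{sandwich} give
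\[
G_f(\bar x)\le G_f(x_s)\le G_f(\bar x)-\frac{s\lambda}2D^2+\frac{m\lambda}2(\eta^2+s^2D^2).
\]
Taking $s=1/(2m)$ yields $D\le2m\eta$, so this round returns. If $\|v-\bar x\|\le r$, then $x^\circ=\bar x$, so this round or the next one returns.

If $\|v-\bar x\|>r$, then $\|x^\circ-v\|=r$. Also $\la v-x^\circ,\bar x-x^\circ\ra\le0$, for otherwise a short move from $x^\circ$ towards $\bar x$ would stay in the ball and decrease $G_f$. Therefore the new centre $v'$ satisfies
\[
\|v'-\bar x\|^2\le\|x^\circ-\bar x\|^2+2R\eta\le\|v-\bar x\|^2-r^2/2 .
\]
So there are at most $2+2\|y-\bar x\|^2/r^2$ rounds.

In the last round, \eqref{sandwich} gives $\frac\lambda2\|x^+-\bar x\|^2\le G_f(x^+)-G_f(\bar x)\le\frac{m\lambda}4(3m\eta)^2$. Thus $\|x^+-\bar x\|\le r$ by \eqref{par}, and $\|y-\bar x\|^2\le2\|y-x^+\|^2+2r^2$.
\end{proof}

\subsection{Fast gradient method with damping and margins}

Algorithm~\ref{alg2} has the three sequences of the fast gradient method in \cite{dtgo}. The vector $w_k$ records the weight that each component has recently carried. The auxiliary objective contains the term $\la\omega_k,f(x)-\ell_{k-1}(x)\ra$, a weighted sum of Bregman divergences. It is a relative of Hessian-driven damping \cite{aabr}, with weights that change along the run.

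\begin{algorithm}[h]
\caption{Fast gradient method for $F_\theta$}\label{alg2}
\begin{algorithmic}[1]
\STATE Take the tangents $\ell$ at any point of $Q$, and let $x_0$ minimize $\max_{p\in P_\theta}\la p,\ell(x)\ra$ on $Q$.
\STATE Let $\ell_0$ be the tangents at $x_0$. Set $u_0:=x_0$ and $w_0:=(\theta,\dots,\theta)$.
\FOR{$k=1,\dots,N$}
\STATE $\omega_k:=(1-\alpha)w_{k-1}$,\quad $y_k:=(1-\alpha)x_{k-1}+\alpha u_{k-1}$,\quad $Z_k:=(1-\alpha)x_{k-1}+\alpha Q$.
\STATE $\Pi_k(x):=\frac{\lambda_k}2\|x-y_k\|^2-\la\omega_k,\ell_{k-1}(x)\ra$.
\STATE Let $(\ell_k,x_k,p_k)$ be the output of Algorithm~\ref{alg1} for $\omega_k,Z_k,y_k,\Pi_k$.
\STATE $u_k:=(x_k-(1-\alpha)x_{k-1})/\alpha$,\quad $w_k:=\min\{\theta,\omega_k+p_k\}$.
\ENDFOR
\STATE \textbf{Output:} $x_N$.
\end{algorithmic}
\end{algorithm}

The margins are $\tau b_k$, where $b_k=\ln(\theta/w_k)\ge0$. The next lemma shows that only components with very small current weight make them costly.

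\begin{lemma}\label{margin}
For every $k\ge1$ we have $\la p_k,b_k-(1-\alpha)b_{k-1}\ra\le\alpha W$.
\end{lemma}

\begin{proof}
Fix a coordinate and write $p,w,w^+,b$ for its entries in $p_k,w_{k-1},w_k,b_k$. Let $\Gamma$ be its contribution to the left side. If $w^+=\theta$, then $\Gamma\le0$. Otherwise $w^+=(1-\alpha)w+p=\theta e^{-b}$, and $\ln t\le t-1$ gives
\[
\Gamma=p\Big(\alpha b+(1-\alpha)\ln\frac w{w^+}\Big)\le p\Big(\alpha(1+b)-\frac p{w^+}\Big).
\]
The right side is positive only if $p\le\alpha\theta e^{-b}(1+b)\le\alpha\theta$. It never exceeds $\alpha^2\theta e^{-b}(1+b)^2/4\le\alpha^2\theta$. Hence $\Gamma\le\alpha(2\alpha\theta-p)_+$ in all cases. Sum over the coordinates and use $p_k\in P_\theta$.
\end{proof}

\begin{theorem}\label{outer}
Every completed run of Algorithm~\ref{alg2} satisfies
\[
F_\theta(x_N)-\min_QF_\theta\le\e,\qquad\sum_{k=1}^N\|x_k-y_k\|^2\le6\alpha^2R^2 .
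\]
\end{theorem}

\begin{proof}
Let $x_*$ minimize $F_\theta$ on $Q$. Put $z_k=\ell_k(x_k)$, $D_k=f(x_*)-\ell_k(x_*)\ge0$ and
\[
E(p)=\sum_i\int_0^{p_i}\ln_+\frac t\theta\,dt,\qquad
H_k=\max_{p\in P_\theta}\{\la p,z_k+\tau b_k\ra-\tau E(p)\}.
\]
On $P_\theta$ we have $0\le E\le W\ln m$, because $\theta\ge1/m$. Since $z_k\ge f(x_k)-\delta$ and $b_k\ge0$,
\begin{equation}\label{HF}
H_k\ge F_\theta(x_k)-\delta-\tau W\ln m .
\end{equation}

For $k\ge1$, the concave functions of $p$ maximized in $\Psi_{\omega_k}(z_k)$ and in $H_k$ have the same gradient at $p_k$. So $p_k$ attains the maximum in $H_k$. It is also admissible in $H_{k-1}$. Moreover
\[
z_k=(1-\alpha)\ell_k(x_{k-1})+\alpha\ell_k(u_k)\le(1-\alpha)z_{k-1}+\delta+\alpha\ell_k(u_k).
\]
With Lemma~\ref{margin} and $E\ge0$, this gives
\begin{equation}\label{dualstep}
H_k-(1-\alpha)H_{k-1}\le\alpha\la p_k,\ell_k(u_k)\ra+\delta+\alpha\tau W .
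\end{equation}

Substitute $x=(1-\alpha)x_{k-1}+\alpha u$ in the other saddle condition. It then says that $u_k$ minimizes
\[
\la p_k,\ell_k(u)\ra+\la\omega_k,(\ell_k-\ell_{k-1})(u)\ra+\frac{\|u-u_{k-1}\|^2}{2\alpha A_k}
\]
over $Q$. At $u=x_*$ the first two terms add up to
\[
\la p_k,f(x_*)\ra+\la\omega_k,D_{k-1}\ra-\la\omega_k+p_k,D_k\ra
\le F_\theta(x_*)+(1-\alpha)\la w_{k-1},D_{k-1}\ra-\la w_k,D_k\ra .
\]
At $u=u_k$ the second term is at least $-2m\delta/\alpha$. Indeed, each $\ell_j$ is a minorant of $f$ that is $\delta$-accurate at $x_j$, so
\[
\alpha(\ell_k-\ell_{k-1})(u_k)=(\ell_k-\ell_{k-1})(x_k)+(1-\alpha)(\ell_{k-1}-\ell_k)(x_{k-1})\ge-2\delta .
\]
Comparing $u_k$ with $x_*$ by strong convexity, we obtain
\begin{equation}\label{primalstep}
\begin{split}
\la p_k,\ell_k(u_k)\ra\le{}&F_\theta(x_*)+(1-\alpha)\la w_{k-1},D_{k-1}\ra-\la w_k,D_k\ra+\frac{2m\delta}\alpha\\
&+\frac{\|x_*-u_{k-1}\|^2-\|x_*-u_k\|^2-\|u_k-u_{k-1}\|^2}{2\alpha A_k}.
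\end{split}
\end{equation}

Define
\[
\mathcal E_k=A_k\big(H_k-F_\theta(x_*)\big)+\alpha A_k\la w_k,D_k\ra+\tfrac12\|x_*-u_k\|^2 .
\]
Insert \eqref{primalstep} into \eqref{dualstep}, multiply by $A_k$, and use $A_{k-1}=(1-\alpha)A_k$:
\[
\mathcal E_k+\tfrac12\|u_k-u_{k-1}\|^2\le\mathcal E_{k-1}+(A_k-A_{k-1})(\tau W+12mT\delta).
\]
Tangents are $LR^2/2$-accurate on $Q$. Hence $H_0\le F_\theta(x_0)\le F_\theta(x_*)+LR^2/2$ and $D_0\le LR^2/2$, so $\mathcal E_0\le R^2$ by \eqref{par}. Summing and applying \eqref{HF} and \eqref{par}, we get
\[
A_N\big(F_\theta(x_N)-F_\theta(x_*)\big)+\frac12\sum_{k=1}^N\|u_k-u_{k-1}\|^2\le R^2+\frac{A_N\e}2=3R^2 .
\]
Both claims follow, since $x_k-y_k=\alpha(u_k-u_{k-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemma~\ref{rounds} and Theorem~\ref{outer}, a run of Algorithm~\ref{alg2} whose rounds are all successful has at most
\[
n_1=\lceil6N+24\alpha^2R^2/r^2\rceil=\lceil6N+3T\ln3m\rceil
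\]
rounds. A run whose first $n_1$ rounds are successful could be continued with exact ball minimizers, so it too must have ended by then.

Run the algorithm for each $\theta$ and cut it off after $n_1$ rounds, returning any point of $Q$ if it is unfinished. By Lemma~\ref{round}, some $n_0=O(m\ln(mT/\gamma))$ makes all these rounds successful with probability at least $1-\gamma$. Lemma~\ref{cover} then gives \eqref{rate}.

Add dummy calls so that every run has exactly $n_1$ rounds, each made of one sweep and $n_0$ uniform indices. The method is then oblivious. It makes $O(|\Theta|n_1n_0/m)=O(T\ln^3(mT/\gamma))$ passes.
\end{proof}

A sweep can be replaced by $O(m\ln(mT/\gamma))$ uniform samples at one point. So Theorem~\ref{upper} also holds for the stochastic oracle that draws and reveals a uniform index after the point has been chosen.

\section{Lower bounds}\label{s4}

We now prove Theorem~\ref{lower}; the notation of Section~\ref{s3} is no longer in use. By rescaling $x$ and $f$, it suffices to treat one convenient pair $(L,R)$ in each part. We draw the instance at random and show that the error is large with probability at least $1/2$. By averaging, the same then holds for some fixed instance. We condition on the method's random bits, which fixes its sequence of indices.

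\subsection{One hidden component}

Part 1 is a standard chain argument (cf.\ \cite{nesterov,ws}). Let $N=4T$ and $\zeta=1/(6N)$. Let $x=(x^1,\dots,x^N)$, with $144N^4$ coordinates in each block, and let $Q=B(0,\sqrt N)$. Choose a uniform coordinate $\kappa_t$ in each block. Put $z_0=1$, $z_t=x^t_{\kappa_t}$ and
\[
g(x)=\frac12\sum_{t=1}^N(z_{t-1}-z_t-2\zeta)_+^2 .
\]
This function is convex and $4$-smooth, and $\min_Qg=0$. If $z_N\le\zeta$, the brackets sum to at least $1/2$, so $g\ge1/(8N)$. Let one uniformly chosen component equal $g$ and let the others vanish. By symmetry $F=\varphi(1)g$. With probability at least $3/4$ this component is queried fewer than $N$ times.

Consider an auxiliary run in which the $t$th call to $g$ is answered using only the first $t$ summands. Its $t$th query point for $g$ is independent of $\kappa_t,\dots,\kappa_N$. If there are fewer than $N$ calls to $g$, its output is independent of $\kappa_N$. A point of $Q$ has at most $N/\zeta^2=36N^3$ coordinates of modulus above $\zeta$. So, outside a further event of probability at most $1/4$, the $t$th query has $|z_{t'}|\le\zeta$ for all $t'\ge t$, and the output has $|z_N|\le\zeta$. The omitted summands then vanish together with their gradients, and the auxiliary run is the true one. The error is at least $\varphi(1)/(8N)$, while $LR^2=16N$. This proves part 1.

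\subsection{A chain with shared keys}

For part 2 each link of the chain must be carried by many components, so that it has enough weight. If the link were merely copied, one sample would reveal the next direction. Instead the next direction is a \emph{key}, encoded in the set of components that carry the link, and a small part of this set says nothing about it. The key also determines where the next set lies. This prevents a point from satisfying later links while holding a wrong key.

We use the classical construction of secret sharing from linear codes \cite{massey,ccghv}.

\begin{lemma}\label{codes}
Let $N,d\ge1$ be integers, $\zeta=1/(200N)$ and $B=1200N$. Let $J$ be a positive multiple of $400Nd$. There are a subspace $\mathcal S\subseteq\F_2^J$, a linear map $H:\mathcal S\to\F_2^d$ and a map $a:\F_2^d\to\{1,\dots,B\}^J$ such that:
\begin{enumerate}
\item[(a)] distinct words of $\mathcal S$ differ in at least $J/20$ positions;
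\item[(b)] if $s$ is uniform in $\mathcal S$ and $I$ is a set of at most $J/20$ positions, then $Hs$ is uniform and independent of $(s_l)_{l\in I}$;
\item[(c)] for $\kappa\ne\kappa'$, the words $a(\kappa)$ and $a(\kappa')$ agree in at most $\zeta J$ positions.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent uniform matrices $M\in\F_2^{(J/2)\times J}$ and $H\in\F_2^{d\times J}$, and let $\mathcal S=\ker M$. At most $2^{0.3J}$ words have weight at most $J/20$. So (a) fails with probability at most $2^{-0.2J}$. The probability that some $u^\top H+v^\top M$ with $u\ne0$ has weight at most $J/20$ is at most $2^{d-0.2J}\le2^{-0.1J}$. Fix $M,H$ avoiding both events. For $u\ne0$ and $w$ supported on $I$, the functional $u^\top Hs+w^\top s$ is then nonzero on $\mathcal S$, hence unbiased. Fourier inversion gives (b).

For a uniformly random map $a$, a given pair violates (c) with probability at most $(e/(B\zeta))^{\zeta J}\le2^{-2d}$. There are fewer than $2^{2d}$ pairs.
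\end{proof}

Set $N=500T$, $d=\lceil6\log_2m\rceil$, $k_0=400N^2d$ and $C=2\cdot10^9$, with $\zeta$ and $B$ as in the lemma. Then $k_0\le CT^2\ln m$ and $2B\le CT$. Write $W=W(CT)$. By assumption $\varphi(k_0)\le W/2$.

\begin{lemma}\label{weights}
There are a positive multiple $k$ of $k_0$, a number $\pi$ with $W/4\le k\pi\le1$, and a vector in $P$ with $k$ entries equal to $\pi$ and $(2B-1)k$ other entries at most $\pi/(2B)$.
\end{lemma}

\begin{proof}
Let $p$ attain the maximum in $W(CT)$, and let $\sigma_k$ be the sum of its $k$ largest entries. Let $k\le m$ be the largest multiple of $k_0$ with $\sigma_k\le W/2$. Maximality gives $2\sigma_k\ge\sigma_{\min\{k+k_0,m\}}>W/2$. Put $\pi=\sigma_k/k$.

Only the $k$ largest entries can exceed $\pi$, so $\sum_i(p_i-\pi)_+\le W/2$. By \eqref{W}, $\sum_i(\pi/(CT)-p_i)_+\ge W/2\ge k\pi$. Hence at least $CTk\ge2Bk$ entries are below $\pi/(CT)$. Replace the $k$ largest entries by their mean. The vector stays in $P$ by symmetry and convexity.
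\end{proof}

\paragraph{The instance.}
Put $J=k/N$ and apply Lemma~\ref{codes}. A \emph{slot} is an element of
\[
\{1,\dots,N\}\times\{1,\dots,J\}\times\{1,\dots,B\}\times\F_2 .
\]
There are $2Bk\le m$ slots. A sequence $\mathbf s=(s^1,\dots,s^N)\in\mathcal S^N$ defines keys $\kappa_0=0$, $\kappa_t=Hs^t$, and sets of slots
\[
S_t=\{(t,l,a_l(\kappa_{t-1}),s^t_l):1\le l\le J\},\qquad S=S_1\cup\dots\cup S_N .
\]
The variable is $x=(x^0,\dots,x^N,v)$. Each $x^t$ has one coordinate per element of $\F_2^d$, and $v$ has one per slot. With $\mathbf e_\kappa$ denoting basis vectors, put
\[
\xi(\mathbf s)=(\mathbf e_{\kappa_0},\dots,\mathbf e_{\kappa_N},J^{-1/2}\mathbf 1_S),\qquad
Y=\operatorname{conv}\{\xi(\mathbf s):\mathbf s\in\mathcal S^N\}.
\]
Let $Q$ be the ball of radius $\sqrt{3N}$ about the origin; it contains $Y$. Let $\phi$ vanish on $(-\infty,\zeta]$, equal $(z-\zeta)^2/(4\zeta)$ on $[\zeta,3\zeta]$, and equal $z-2\zeta$ on $[3\zeta,\infty)$. It is convex and $100N$-smooth, and $\phi(z)\ge z-2\zeta$ everywhere.

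Draw $\mathbf s$ uniformly. Independently, assign the slots to distinct indices in $\{1,\dots,m\}$ uniformly at random. For the index of a slot $i$, define
\begin{equation}\label{hard}
f_i(x)=50N\dist^2(x,Y)-\sqrt J\,v_i+\sum_{t=1}^N\mathbf 1[i\in S_t]\,\phi\big(x^{t-1}_{\kappa_{t-1}}\big).
\end{equation}
For the remaining indices keep only the first term. All components are convex and $L$-smooth with $L=200N$, and $R^2=12N$.

\begin{lemma}\label{value}
If $x\in Q$ and $x^N_{\kappa_N}\le\zeta$, then $F(x)-F_*\ge W/(200N)$.
\end{lemma}

\begin{proof}
All components are nonpositive at $\xi(\mathbf s)$, so $F_*\le0$. By Lemma~\ref{weights} and symmetry, some $p\in P$ equals $\pi$ on $S$ and is at most $\pi/(2B)\le\zeta\pi$ on all other slots. Consider the affine function
\[
\Lambda(x)=\sum_{t=1}^N\big(x^{t-1}_{\kappa_{t-1}}-2\zeta\big)-\frac1{\pi\sqrt J}\sum_{\text{slots }i}p_iv_i+\frac1{20}x^N_{\kappa_N}.
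\]
By \eqref{hard},
\begin{equation}\label{cert}
F(x)\ge\la p,f(x)\ra\ge J\pi\Big(\Lambda(x)-\frac1{20}x^N_{\kappa_N}\Big)+50N\dist^2(x,Y).
\end{equation}

Take any $\mathbf s'\in\mathcal S^N$, with keys $\kappa_t'$ and sets $S_t'$. Put $\chi_t=\mathbf 1[\kappa_t'=\kappa_t]$ and $o_t=|S_t\cap S_t'|/J\le1$. If $\chi_{t-1}=0$, then $o_t\le\zeta$ by (c). If $\chi_t=0$, then $o_t\le19/20$ by (a). In all cases,
\[
\chi_{t-1}-o_t\ge(\chi_{t-1}-\chi_t)/20-\zeta .
\]
The $p$-weight of $S_t'$ is at most $J\pi(o_t+\zeta)$, and $\chi_0=1$. Therefore
\[
\Lambda(\xi(\mathbf s'))\ge\sum_{t=1}^N(\chi_{t-1}-o_t-3\zeta)+\frac{\chi_N}{20}\ge\frac1{20}-4N\zeta=0.03 .
\]
So $\Lambda\ge0.03$ on $Y$. Also $\|\nabla\Lambda\|^2\le N+1+N+N/(2B)\le3N$. Thus $\Lambda(x)\ge0.03-\sqrt{3N}\dist(x,Y)$ for all $x$. Insert this in \eqref{cert} and minimize over the distance:
\[
F(x)\ge J\pi\,(0.03-\zeta/20-0.015\,J\pi).
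\]
Since $W/(4N)\le J\pi\le1/N$, the right side is at least $J\pi/50\ge W/(200N)$.
\end{proof}

\begin{lemma}\label{info}
With probability at least $1/2$, the output of an oblivious method making at most $mT$ calls satisfies $x^N_{\kappa_N}\le\zeta$.
\end{lemma}

\begin{proof}
Split the calls into $N$ consecutive windows of length at most $\lceil m/500\rceil\le m/250$. Consider an auxiliary run in which calls in window $t$ are answered without the summands of \eqref{hard} numbered above $t$.

Let $I_t$ be the set of positions $l$ for which one of the two slots $(t,l,a_l(\kappa_{t-1}),\cdot)$ is queried in window $t$. Because the method is oblivious, $I_t$ depends only on $\kappa_{t-1}$ and on the assignment of slots. Any $j$ given slots are all queried in a given window with probability at most $250^{-j}$. Hence
\[
\Pr\big(|I_t|\ge J/20\big)\le\binom{2J}{J/20}250^{-J/20}\le(40e/250)^{J/20}\le2^{-J/20}.
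\]

The set $Y$ does not depend on $\mathbf s$. So the auxiliary run, up to the end of window $t$, is determined by the assignment, the words $s^1,\dots,s^{t-1}$ and the bits $(s^t_l)_{l\in I_t}$. If $|I_t|\le J/20$, then by (b) each of $\kappa_t,\dots,\kappa_N$ is uniform given these data.

Call a query in window $t$ \emph{lucky} if $x^{t'}_{\kappa_{t'}}>\zeta$ for some $t'\ge t$. Treat the output as one more point of window $N$. A point of $Q$ has at most $3N/\zeta^2$ coordinates above $\zeta$. So the auxiliary run contains a lucky point with probability at most
\[
N2^{-J/20}+(mT+1)\,3N\zeta^{-2}\,2^{-d}\le N2^{-20N}+m^5\cdot m^{-6}<\frac12 ,
\]
where we used $1/\zeta\le B\le m$. If no point is lucky, all omitted summands vanish together with their gradients. The two runs then coincide, and their output is not lucky.
\end{proof}

Lemmas~\ref{value} and~\ref{info} give error at least $W/(200N)$ with probability at least $1/2$. Since $LR^2=2400N^2$ and $N=500T$, this proves part 2 of Theorem~\ref{lower}.

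\section{Examples}\label{s5}

Below, $\asymp$ and $\gtrsim$ allow constants that depend on the parameters of the risk measure.

\subsection{CVaR and divergence balls}

Fix $\rho>1$ and $s\in(1,\infty]$, put $\nu=1-1/s$, and let $P$ consist of the probability vectors with $m^\nu\|p\|_s\le\rho$. The case $s=2$ is a $\chi^2$-ball, and $s=\infty$ is CVaR at level $1/\rho$.

H\"older's inequality gives $\varphi(k)\le\rho(k/m)^\nu$. For $\vartheta=\rho T^{1/s}/m$, each of the two sums in \eqref{W} is at most $\rho T^{-\nu}$.

For lower estimates, choose $\beta\in(0,1/2)$ with $(1-\beta)^{-\nu}\le(1+\rho)/2$. Let $p'$ be uniform on $\lceil(1-\beta)m\rceil$ coordinates, and let $p''$ be uniform on $k$ of those. Then
\[
p=(1-\mu)p'+\mu p''\in P\qquad\text{for}\qquad\mu=\min\{1,(\rho-1)/2\}\,(k/m)^\nu .
\]
Taking $k=1$ shows that $\varphi(1)\asymp m^{-\nu}$. Now let $T\le m$, $\beta m\ge1$ and $k=\lceil m/(2T)\rceil$. If $\vartheta\le\mu/(2k)$, the first sum in \eqref{W} is at least $\mu/2$. Otherwise the zero entries contribute at least $\lfloor\beta m\rfloor\mu/(2kT)\gtrsim\mu$. So $W(T)\asymp T^{-\nu}$. If $T>m$ or $\beta m<1$, then $\varphi(1)/T^2\gtrsim T^{-3-\nu}$. Altogether,
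\[
T_*\asymp K^{1/(3+\nu)}+\sqrt{K/m^\nu}.
\]
For $s\le2$, case (ii) of Corollary~\ref{tight} makes this optimal for all $m$. For CVaR, case (i) applies when $m\ge K^{3/4}$, and case (iii) applies when $m\le K^{1/2}$.

\subsection{Other spectral risks and the maximum of smooth functions}

For the Gini risk $\Phi(z)=m^{-2}\sum_{i,j}\max\{z_i,z_j\}$, the set $P$ is the convex hull of the permutations of $p_i=(2i-1)/m^2$. Distance to a convex cone is convex, so this vector attains the maximum in \eqref{W}. The choice $\vartheta=2/m$ gives $W(T)\le T^{-2}$. Conversely, let $T\le m/4$. For $\vartheta\le1/m$ the first sum is bounded below by a positive constant. For $\vartheta\ge1/m$ the entries with $i\le m/(4T)$ contribute at least $1/(16T^2)$. When $T>m/4$, we have $\varphi(1)/T^2\gtrsim T^{-5}$. Hence $T_*\asymp K^{1/5}+\sqrt{K/m}$, and cases (i) and (iii) give the ranges in Table~\ref{table}.

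For the average of the mean and CVaR at level $1/\rho$, all weights lie in $[\frac1{2m},\frac{1+\rho}{2m}]$. So $W(T)=0$ for $T\ge1+\rho$, and $T_*\asymp1+\sqrt{K/m}$. One of (i) and (iii) always applies. This objective is nonsmooth in general, yet it has the complexity \eqref{vr} of the mean.

For the maximum, $\varphi(1)=1$, so $T_*\asymp\sqrt K$ and case (iii) applies. Here oblivious sampling gains nothing over \eqref{det}.

\end{document}
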